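# A percolation threshold for forecasting heterogeneous traffic from byte counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite superposition of heavy tailed $M/G/\infty$ streams with finite variance rates is approximately Gaussian at large time scales once one stream satisfies fast growth. That result concerns unconditional laws, whereas forecasts rest on conditional ones. We find the limit of the conditional law of the future load, given exact past byte counts over windows of length $\Delta$. We assume fast growth, windows that are short relative to the forecast horizon, regularly varying duration densities with tail indices in $(1,2)$, and a rate density with finite variance, all densities being almost everywhere continuous. After centering, the conditional limit is Gaussian. Its covariance depends on $c=\lim\lambda\Delta$, where $\lambda$ is the total session intensity, and there is a phase transition at the root $c_*=0.1376\ldots$ of $2c(1+2e^{2c})=1$. For $c\le c_*$, the counts asymptotically forecast as well as a complete record of all sessions. Above $c_*$ the forecast error increases strictly. It reaches the value computed from the Gaussian limit process only at $c=\infty$.

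## 1. Introduction

A network link can be monitored in two ways. *Flow records* list the sessions one by one, with their starting times, ending times and rates. A *byte counter* reports only the total load in each window of a chosen length $\Delta$. Either kind of data can be used to forecast load and anticipate congestion.

The standard model for such forecasts is fractional Brownian motion (fBm); see Norros (1995) and Gripenberg and Norros (1996). It is supported by limit theorems. When sessions with heavy tailed durations arrive fast enough, the cumulative load converges to fBm (Mikosch et al. 2002; Kaj and Taqqu 2008; for more general inputs, Leipus et al. 2021). López-Oliveros and Resnick (2011) studied several streams with different duration tails. Under a condition on their proportions, they showed that one fast stream makes the total Gaussian, and in this sense they determined how much aggregation the Gaussian model requires.

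These theorems do not settle whether the model gives correct forecasts, because weak convergence does not preserve conditional laws. In this paper, under the assumptions listed in Section 2, we

- find the limit of the conditional law of the future load given all past counts, for every value of $c=\lim\lambda\Delta\in[0,\infty]$;
- show that counts asymptotically forecast as well as flow records if and only if $c\le c_*=0.1376\ldots$;
- show that linear forecasts, which are optimal for the Gaussian limit, are asymptotically optimal for the traffic if and only if $c=\infty$.

As an illustration, take tail index $3/2$. The past of the limiting fBm explains $23.7\%$ of the variance of the future load. For $c\le c_*$, the counts explain $3\pi/4-2\approx35.6\%$ in the limit. The limit process is the same fBm for every $c$.

The mechanism is percolation. Each session ties the window where it starts to the window where it ends, and this defines a random graph. Finite components of the graph produce exact linear relations among the counts, so a long session lying in one can be recognized. Above $c_*$, a positive fraction of the windows is attached to a large component. We prove that the rates in this component act as noise that conceals every long session attached to it.

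Duffield and Whitt (1997) used session ages to predict load, and Qiao et al. (2004) studied empirically how predictability varies with resolution. For the closely related trawl processes, Shephard and Yang (2016) gave exact filters in the exponential case, while the general predictive law is regarded as intractable (Sauri and Veraart 2022, Section 3.5). We know of no published conditional limit theorem or resolution threshold for the present model.

Several of our tools have precedents. Decoding from exact coincidences among real measurements appears in Sarvotham et al. (2006). Harchaoui et al. (2020) showed that the conditional mean of a sum over a paired sample, given the two unpaired samples, is asymptotically linear; Lemma 5.4 is a Poisson relative of their result. Lemma 5.5 combines sprinkling (Ajtai et al. 1982), a leave-one-out leverage bound (Cohen et al. 2015), and a block construction in the spirit of Berger (2002).

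Section 2 describes the model. Section 3 states and proves the main theorem. Section 4 evaluates the limit for a single tail index and lists the cases left open. Section 5 contains the technical lemmas.

### 1.1. Notation

| Symbol | Meaning |
|---|---|
| $\bar F$ | The tail $1-F$. |
| $RV_\gamma$ | Regularly varying functions of index $\gamma$; see Bingham et al. (1987). |
| $\mathrm{PRM}(\mu)$ | A Poisson random measure with mean measure $\mu$. |
| $N(f)$, $\tilde N(f)$ | The integral of $f$ against $N$, and against $N-EN$. |
| $\mathbb E$ | The half plane $\{(a,d):a<d\}$ of arrival and departure times. |
| $\nabla\Psi$ | The function $(a,d)\mapsto\Psi(d)-\Psi(a)$ on $\mathbb E$. |
| $L_t(a,d)$ | The length of $[a,d]\cap[0,t]$. |

Limits are taken as $T\to\infty$, and constants $C$ do not depend on $T$. For $N=\mathrm{PRM}(\mu)$ we use the Mecke formula
$$E\sum_{x\in N}h(x,N)=\int Eh(x,N\cup\{x\})\,\mu(dx)$$
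and its version for ordered pairs of distinct points (Last and Penrose 2017, Chapter 4).

## 2. Model description and basic assumptions

There are $p$ independent streams. Stream $j$ initiates sessions at the points of a homogeneous Poisson process on $\mathbb R$ with intensity $\lambda^{(j)}=\lambda^{(j)}(T)$, where $T$ is the forecast horizon. Each session transmits at a constant random rate for a random duration, and all rates and durations are independent. Put $\lambda=\sum_j\lambda^{(j)}$. We assume the following.

- **(A1)** The duration law $F_D^{(j)}$ of stream $j$ has an almost everywhere continuous density $f_D^{(j)}\in RV_{-\alpha_j-1}$, with $1<\alpha_j<2$. We write $F_D$ and $f_D$ for the mixtures with weights $\lambda^{(j)}/\lambda$.
- **(A2)** The rates have a common law $F_R$ on $(0,\infty)$, with an almost everywhere continuous density and finite second moment $m_2$.
- **(A3)** The aggregate satisfies fast growth, and the shares of the streams converge:
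$$n:=\lambda T\bar F_D(T)\to\infty,\qquad \lambda^{(j)}T\bar F_D^{(j)}(T)/n\to w_j.$$
- **(A4)** The window length $\Delta=\Delta(T)>0$ satisfies $\delta:=\Delta/T\to0$ and $\lambda\Delta\to c\in[0,\infty]$.

The first part of (A3) is Scenario $\mathcal F$ of López-Oliveros and Resnick (2011). The second part always holds along a subsequence. Since (A3) forces $\lambda\to\infty$, we have $\Delta\to0$ whenever $c<\infty$.

Measure time in units of $T$, and describe a session by its arrival time, departure time and rate $(a,d,r)$. The sessions form $N=\mathrm{PRM}(\mu)$, where
$$\mu=n\,k_T(d-a)\,da\,dd\,F_R(dr),\qquad k_T(u)=\frac{Tf_D(Tu)}{\bar F_D(T)}.$$
By regular variation, locally uniformly on $(0,\infty)$,
$$k_T(u)\to k(u):=\sum_jw_j\alpha_ju^{-\alpha_j-1}.$$
Let $\nu=k(d-a)\,da\,dd$ on $\mathbb E$, and set
$$W_T(f)=\frac{\tilde N(rf)}{\sqrt{nm_2}},\qquad X_T(t)=W_T(L_t).$$
Thus $X_T(t)$ is the centered and scaled input in the original time interval $[0,Tt]$.

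By Lemma 5.1 and Lindeberg's theorem, $X_T$ converges to the centered Gaussian process $X$ with stationary increments and covariance $\int L_sL_t\,d\nu$. This is a sum of independent fBms with Hurst exponents $(3-\alpha_j)/2$, one for each $w_j>0$.

*Window* $i$ is the interval $(i\delta,(i+1)\delta]$. The data are the past counts
$$Y_i=\int r\,\big|[a,d]\cap(i\delta,(i+1)\delta]\big|\,dN,\quad i<0,\qquad \mathcal G_T=\sigma(Y_i:i<0).$$
The error of the optimal forecast is the $C[0,1]$-valued variable
$$U_T=X_T-E[X_T\mid\mathcal G_T].$$

To describe its limit, let $\mathcal L$ be the space of Lipschitz functions that vanish on $[0,\infty)$ and are constant near $-\infty$. For $0\le\theta\le1$ define
$$v_\theta(f)=\inf_{\Psi\in\mathcal L}\int(f-\nabla\Psi)^2\big(\theta1_{\{d<0\}}+1_{\{d>0\}}\big)\,d\nu,\qquad v_\theta=v_\theta(L_1).\tag{2.1}$$
This is a linear prediction error from which a fraction $1-\theta$ of the contribution of completed sessions has been removed. In particular, $v_1=\operatorname{Var}(X(1)\mid X(t),\,t\le0)$.

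As a squared distance from a subspace, $v_\theta(\cdot)$ is a quadratic form. Let $U^\theta$ be the continuous centered Gaussian process with
$$\operatorname{Var}\sum_iz_iU^\theta(t_i)=v_\theta\Big(\sum_iz_iL_{t_i}\Big).$$

Finally, let $q(c)$ be the extinction probability of a Galton–Watson process with offspring generating function
$$G_c(s)=\frac{e^{-2c(1-s)}}{(1+e^{2c}-e^{2cs})^2}.\tag{2.2}$$
That is, $q(c)$ is the smallest fixed point of $G_c$ in $[0,1]$. Put $q(\infty)=0$. The offspring mean is $2c(1+2e^{2c})$, so $q(c)=1$ exactly when $c\le c_*$, where
$$2c_*(1+2e^{2c_*})=1,\qquad c_*=0.1376\ldots$$
For each $s<1$, $G_c(s)$ decreases strictly to $0$ as $c$ increases. A supercritical generating function has exactly one fixed point in $[0,1)$. Hence $q$ is continuous on $[0,\infty]$ and strictly decreasing on $[c_*,\infty]$.

## 3. Conditional behavior of the cumulative load of aggregated streams

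**Theorem 3.1.** *Assume (A1)–(A4), and put $\theta=1-q(c)^2$. For every bounded continuous $H:C[0,1]\to\mathbb R$,*
$$E[H(U_T)\mid\mathcal G_T]\to EH(U^\theta)\quad\text{in probability}.$$
*Moreover, $EU_T(1)^2\to v_\theta$.*

We compare three mean square errors for forecasts of $X_T(1)$:

- $\mathcal E_T=EU_T(1)^2$, the error of the best forecast from the counts;
- $\mathcal E_T^{\rm lin}$, the error of the best linear forecast from the counts;
- $\mathcal E_T^{\rm rec}$, the error of the best forecast from the flow records $\{(a,d\wedge0,r):a<0\}$.

**Corollary 3.2.** *Under (A1)–(A4), $\mathcal E_T^{\rm rec}\to v_0$ and $\mathcal E_T^{\rm lin}\to v_1$. The limit of $\mathcal E_T$ is continuous in $c$, equals $v_0$ on $[0,c_*]$, and increases strictly to $v_1$ on $[c_*,\infty]$. In particular,*
$$\mathcal E_T-\mathcal E_T^{\rm rec}\to0\iff c\le c_*,\qquad \mathcal E_T^{\rm lin}-\mathcal E_T\to0\iff c=\infty.$$

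**Implications for heterogeneous traffic.** The process $X$ involves only the streams with $w_j>0$, but $c$ counts the sessions of every stream. Take two streams with Pareto durations and
$$\lambda^{(1)}=T^{x},\qquad\lambda^{(2)}=T^{y},\qquad\Delta=cT^{-y},\qquad \alpha_1-1<x<y<\alpha_2-1.$$
The first stream is fast and the second is slow. The first stream alone has limiting forecast error $v_0$. Adding the second leaves the fBm limit unchanged, yet it strictly raises the forecast error when $c>c_*$. Thus a stream that disappears from the unconditional limit can determine the conditional one.

The proof of Theorem 3.1 matches an upper bound with a lower bound. Call centered variables $S_T$ *hidden with variance $v$* if $ES_T^2\to v$ and their conditional laws given $\mathcal G_T$ converge weakly, in probability, to $\mathcal N(0,v)$. The latter condition is equivalent to the following: along any subsequence, and for any $B_T\in\mathcal G_T$ with probabilities bounded away from zero, the law of $S_T$ given $B_T$ tends to $\mathcal N(0,v)$. The squares of hidden variables are uniformly integrable, so
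$$E[S_T\mid\mathcal G_T]\to0\quad\text{in }L^2.\tag{3.1}$$

In the next two propositions, (A1)–(A4) hold, $\theta=1-q(c)^2$, and $f$ is a finite linear combination of the functions $L_t$.

**Proposition 3.3.** $\ \limsup E\operatorname{Var}(W_T(f)\mid\mathcal G_T)\le v_\theta(f)$.

**Proposition 3.4.** *On an extension of the probability space there are hidden variables $S_T$ for which $\lim ES_T^2$ and $\lim EW_T(f)S_T$ exist and are both as close to $v_\theta(f)$ as we wish.*

*Proof of Theorem 3.1.* Put $U_T(f)=W_T(f)-E[W_T(f)\mid\mathcal G_T]$. By (3.1), $EU_T(f)S_T=EW_T(f)S_T+o(1)$. Therefore
$$\limsup E(U_T(f)-S_T)^2\le v_\theta(f)-2\lim EW_T(f)S_T+\lim ES_T^2,$$
and the right side can be made arbitrarily small. Testing against bounded Lipschitz functions shows that $U_T(f)$ is hidden with variance $v_\theta(f)$.

The increments of $U_T$ have no larger variance than those of $X_T$. By Lemma 5.1(iii) and Kolmogorov's criterion, $U_T$ is tight in $C[0,1]$. It remains tight given events $B_T\in\mathcal G_T$ with probabilities bounded below. By the Cramér–Wold device, its law given such events converges to that of $U^\theta$. Apply this to the events on which $E[H(U_T)\mid\mathcal G_T]-EH(U^\theta)$ is above $\eta$, or below $-\eta$. Their probabilities must tend to zero for every $\eta>0$. ∎

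*Proof of Corollary 3.2.* Lemma 5.1(ii) gives $\limsup\mathcal E_T^{\rm lin}\le v_1$. Multiplying all intensities by a common factor does not change $\mathcal E_T^{\rm lin}$. Choose factors that make $c=\infty$. Theorem 3.1 then gives the matching lower bound.

Flow records determine the counts at every resolution, so the case $c=0$ gives $\limsup\mathcal E_T^{\rm rec}\le v_0$. Given the records, the remaining durations of the active sessions are independent, and
$$\mathcal E_T^{\rm rec}=\int\big(L_1-h_T(a)1_{\{a<0<d\}}\big)^2k_T(d-a)\,da\,dd.$$
Here $h_T(a)$ is the mean of $d\wedge1$ under the density on $d>0$ proportional to $k_T(d-a)$. The functions $h_T$ converge pointwise. By (2.1), $v_0$ is the squared $L^2(\nu)$ distance from $L_1$ to the functions of the form $h(a)1_{\{a<0<d\}}$. Fatou's lemma therefore gives $\liminf\mathcal E_T^{\rm rec}\ge v_0$.

The other claims follow from Lemma 5.3(ii) and the properties of $q$. ∎

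### 3.1. Sessions that the counts reveal

Regard the integers as vertices, with $i$ and $i+1$ the two *ends* of window $i$. A session that arrives in window $i$ and departs in window $i'$ contributes the three edges
$$\{i,i+1\},\qquad\{i,i'\},\qquad\{i',i'+1\}.\tag{3.2}$$
We call the result the *session graph*. A session *meets* a vertex set if one of these vertices belongs to the set. It is *inside* the set if all of them do.

*Proof of Proposition 3.3.* Fix $\Psi\in\mathcal L$ and put $g=f-\nabla\Psi$. By Lemma 5.1(ii), $W_T(\nabla\Psi)$ is $\mathcal G_T$-measurable up to an error that vanishes in $L^2$. It is therefore enough to forecast $W_T(g)$. When $c=\infty$, use the forecast $0$ and minimize over $\Psi$. Assume from now on that $c<\infty$.

*Step 1: finite components are observable.* For a finite set $A$ of negative integers, let $\Lambda_A$ be the piecewise linear function with $\Lambda_A(i\delta)=1_A(i)$. Then
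$$J(A):=\delta^{-1}\sum_{i\in A}(Y_i-Y_{i-1})=\sum_{(a,d,r)\in N}r\,\big(\Lambda_A(a)-\Lambda_A(d)\big).$$
The last sum has finitely many nonzero terms. Since $F_R$ has no atoms, almost surely it vanishes only if every coefficient does. Since $(a,d)$ has a density, almost surely a coefficient vanishes only if its session is inside $A$ or does not meet $A$.

There are countably many sets $A$. Hence, almost surely, $J(A)=0$ exactly when $A$ is a union of components. The finite components in the past are the minimal nonempty sets with $J(A)=0$, so the counts determine them.

*Step 2: a statistic.* Fix constants $L,M$ and a continuous function $\varphi$ with compact support in $\{a<d<0\}$. Put $h(r)=r1_{\{0<r\le M\}}$.

Call a vertex set *small* if it has at most $L$ elements and diameter at most $L/\Delta$. Consider sets $A=A_1\cup A_2$ with $A_1,A_2$ small and $(\delta\min A_1,\delta\min A_2)\in\operatorname{supp}\varphi$. For large $T$ the decomposition is unique and $A$ lies in the past. Sums over $A$ below run over these sets. Define
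$$Z_A=1_{\{A\text{ is a component}\}}\,\varphi(\delta\min A_1,\delta\min A_2)\,h(J(A_1)),\qquad Z=\sum_AZ_A.$$
By Step 1, $Z$ is $\mathcal G_T$-measurable. Call a session from $A_1$ to $A_2$ a *bridge*. When $A$ is a component, $J(A_1)$ is the sum of the rates of its bridges.

Let $P_A$ be the probability that $A$ is a component. All bridges lie in a fixed compact subset of $\mathbb E$, on which $d-a\ge u_*>0$. Each component in the sum has a bridge, so
$$\sum_AP_A\le Cn.\tag{3.3}$$

Let $p_T$ be the probability that the component of a given vertex has at most $2L$ vertices and contains a session with $d-a\ge u_*$. Each such session accounts for at most $2L$ vertices. By stationarity,
$$\sup_i\sum_{A\ni i}P_A\le p_T\le2L\lambda\Delta\,\bar F_D(u_*T)\to0.\tag{3.4}$$

*Step 3: moments.* The variable $Z_A$ is a bounded function of the sessions inside $A$, multiplied by the indicator that no session meets both $A$ and its complement. Consequently, for disjoint $A,A'$,
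$$EZ_AZ_{A'}=EZ_A\,EZ_{A'}\,e^{\mu(A,A')},$$
where $\mu(A,A')$ is the mean number of sessions meeting both sets. For distinct intersecting sets, $Z_AZ_{A'}=0$.

The mean number of sessions meeting $A$ is bounded, and each session has at most four vertices. Thus (3.4) gives $\sum_{A'}P_{A'}(e^{\mu(A,A')}-1)\le Cp_T$. It also bounds the sum of $P_{A'}$ over the sets $A'$ intersecting $A$ by $2Lp_T$. Together with (3.3), this yields
$$\operatorname{Var}Z=\sum_AEZ_A^2+o(n).\tag{3.5}$$

The same description of $Z_A$ gives
$$EZ_A\tilde N(rg)=EZ_AN(rg1_{\text{inside }A})-EZ_A\,\mu(rg1_{\text{meets }A}).\tag{3.6}$$
Since $|g|\le C(d-a)$ and the mean duration is bounded, the last term is $O(P_A/T)$.

Sessions inside $A$ that are not bridges have $|g|\le C/T$, and they also contribute $O(P_A/T)$. To see this, note that when $A$ is a component, at most $2L$ of its sessions are indispensable for connecting it. By the Mecke formula, the expected number of the other sessions, counted on that event, is $P_A\,\mu(\text{inside }A)\le CP_A$. The rates are independent of the graph and have finite mean.

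It remains to sum over bridges, again by the Mecke formula. Add a session $(a,d,r)$ to $N$. The probability that it becomes one of two or more bridges of a set in our sum is at most $4p_T$. Such configurations contribute $o(n)$ to (3.5) and to the sum of (3.6).

Subject to the support condition on $\varphi$, the added session is a unique bridge exactly when, for each of its two windows, the union of the components of that window's ends in $N$ is small. Let $\pi_T(a,d)$ be the probability of this event. Put $m_M=\int h^2\,dF_R=\int rh\,dF_R$. The uniform continuity of $\varphi$ now gives
$$\frac{\operatorname{Var}Z}{n}=m_M\int\pi_T\varphi^2\,d\nu+o(1),\qquad \frac{EZ\tilde N(rg)}n=m_M\int\pi_T\varphi g\,d\nu+o(1).$$

*Step 4: conclusion.* With norms in $L^2(\nu)$,
$$E\Big(W_T(g)-\frac{Z-EZ}{\sqrt{nm_2}}\Big)^2=\|g\|^2-\frac{m_M}{m_2}\int\pi_T(2\varphi g-\varphi^2)\,d\nu+o(1).$$
Given $\eta>0$, Lemma 5.2 shows that $\pi_T\ge q(c)^2-\eta$ on $\operatorname{supp}\varphi$ if $L$, and then $T$, are large. The integral is then at least
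$$(q(c)^2-\eta)\|\varphi\|^2-2\|\varphi\|\,\|g1_{\{d<0\}}-\varphi\|.$$
Let $\eta\to0$, $M\to\infty$ and $\varphi\to g1_{\{d<0\}}$. The resulting bound is $\|g\|^2-q(c)^2\|g1_{\{d<0\}}\|^2$. Its infimum over $\Psi$ is $v_\theta(f)$. ∎

### 3.2. Sessions that the counts conceal

We first introduce three objects. In this discussion $c<\infty$.

**Helpers.** Let $e_t$ be the vector indexed by past windows whose $i$th entry is minus the length of the intersection of $[t,0]$ with window $i$. Put $e_t=0$ for $t\ge0$. Then
$$Y=\sum_{(a,d,r)\in N}r(e_d-e_a),$$
and $t\mapsto e_t$ is affine on each window. If $a=(i+x)\delta$ and $d=(i'+y)\delta$ with $x,y\in(0,1)$, the session contributes
$$r(e_{i'\delta}-e_{i\delta})-rx(e_{(i+1)\delta}-e_{i\delta})+ry(e_{(i'+1)\delta}-e_{i'\delta}).\tag{3.7}$$
This is linear in the *mark* $(r,rx,ry)$, with one coordinate for each edge in (3.2).

Fix $0<\epsilon<1/2$. When $r$ has law $F_R$ and $x,y$ are independent and uniform, the mark has an almost everywhere continuous density. This density agrees almost everywhere with its lower semicontinuous envelope. It therefore dominates $(1-\epsilon)\rho$ for some probability density $\rho$ with $\sqrt\rho\in C_c^1(\mathbb R^3)$. For $l\ge2$ put
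$$\beta_l=\lambda\Delta^2\inf\{f_D(u):|u-l\Delta|\le\Delta\}.$$
By independent thinning, extract from $N$ two independent Poisson families of sessions from window $i$ to window $i+l$, all with independent marks of density $\rho$:

- *short helpers*, with mean number $(1-\epsilon)^2\beta_l$, for $l\Delta\le1/\epsilon$;
- *links*, with mean number $\epsilon(1-\epsilon)\beta_l$, for every $l\ge2$.

Both are called helpers. Their edges form the *helper graph*, which is independent of their marks. The remaining sessions form an independent PRM. On each compact subset of $\mathbb E$, its mean measure is at least $(1-\epsilon)\mu$ for large $T$.

**Flows.** For a finitely supported function $y$ on the vertices, let $\|y\|_*$ be the least Euclidean norm of a flow with divergence $y$ on the helper edges. We use only the finitely many helpers within a sufficiently large bounded interval. Where it is finite, $\|\cdot\|_*$ is a Hilbert norm. If $\mathbf 1_i$ is the unit mass at $i$, then $\|\mathbf 1_i-\mathbf 1_{i'}\|_*^2$ is the effective resistance between $i$ and $i'$.

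By (3.7), shifting the marks along such a flow shifts the helpers' contribution $Y^{\rm hel}$ by $\sum_iy(i)e_{i\delta}$. Squared Hellinger distance is subadditive over products, and $\|\sqrt\rho(\cdot+z)-\sqrt\rho\|_2\le C|z|$. Hence, given the helper graph,
$$d_{TV}\Big(Y^{\rm hel},\,Y^{\rm hel}+\sum_iy(i)e_{i\delta}\Big)\le C\|y\|_*.\tag{3.8}$$

**Types.** A time will be *covered* (type $1$) or *exposed* (type $0$). For $0\le\gamma<1$, let $\mathfrak m_\gamma$ be the measure on $\mathbb R\times\{0,1\}$ with Lebesgue time marginal, under which a negative time has type $1$ with probability $\gamma$ and a positive time always has type $1$.

Let $\hat\nu_\gamma$ be $k(d-a)\,\mathfrak m_\gamma\otimes\mathfrak m_\gamma$, restricted to pairs with $a<d$ that are not both exposed. Its projection on $\mathbb E$ is the measure in (2.1) with parameter $1-(1-\gamma)^2$.

A *box* is a product $U\times V$ of sets of positive $\mathfrak m_\gamma$-measure, of the following form. There are compact intervals $I,J$ with $\max I<\min J$. The set $U$ is $I\times\{1\}$ or $I\times\{0,1\}$, and $V$ is $J\times\{1\}$ or $J\times\{0,1\}$. At least one of them uses only type $1$. For bounded $u,v$ supported on $U,V$, call $u\otimes v$

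- an *exchange direction* if $\int u\,d\mathfrak m_\gamma=\int v\,d\mathfrak m_\gamma=0$;
- a *future direction* if $V\subset(0,\infty)\times\{1\}$, and either $I\subset(0,\infty)$ or $\int v\,d\mathfrak m_\gamma=0$.

Let $\mathcal S_\gamma\subset L^2(\hat\nu_\gamma)$ be the span of the functions $(u\otimes v)/k$ over both kinds of direction. Given a set $\Gamma_T$ of covered times, a superscript $T$ on a function of typed times means that each time $t$ is assigned the type $1_{\Gamma_T}(t)$.

*Proof of Proposition 3.4.* If $c=\infty$, divide each window into equal parts so that the refined counts have a prescribed finite parameter $c'$. Variables hidden from the refined counts are also hidden from $\mathcal G_T$. Since $q(c')\to0$ as $c'\to\infty$, Lemma 5.3(ii) reduces the proof to $c<\infty$.

Take $\gamma=0$ if $c\le c_*$, and $0<\gamma<1-q(c)$ otherwise. Fix $s\in\mathcal S_\gamma$, and choose $K\ge1$ so that its boxes lie over
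$$\mathbb K=\{(a,d):\ -K\le a,\ d\le K,\ d-a\ge1/K\}.$$

*Step 1: covered times.* If $\gamma=0$, put $\Gamma_T=(0,\infty)$. Otherwise take $\epsilon$ small, and let $\Gamma_T\supset(0,\infty)$ be given by Lemma 5.5. Then $1_{\Gamma_T}\to\gamma$ weakly on $[-K,0]$, in probability. The past part of $\Gamma_T$ is a union of windows. Each has an end, its *anchor*, at bounded $\|\cdot\|_*$-distance from one common vertex $i_*\ge0$. Note that $e_{i_*\delta}=0$.

For covered $t<0$, let $o(t)$ be the time of the anchor of its window. In Steps 2 and 3 we condition on the helper graph, on $\Gamma_T$ and on the anchors.

*Step 2: the main sessions.* Divide $(1/M,M]$ into $\lceil n^{3/4}\rceil$ equal intervals, called classes, and discard those with $F_R$-measure zero. For class $b$, let $r_b^-$ be its left end and $r_b$ its conditional mean under $F_R$. For $r$ in class $b$, define
$$t^r=o(t)+\frac{r_b^-}{r}\,(t-o(t))$$
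when $t<0$ is covered, and $t^r=t$ otherwise. In the first case $t^r$ stays in the window of $t$, and
$$re_{t^r}=(r-r_b)\,e_{o(t)}+\big[r_be_{o(t)}+r_b^-(e_t-e_{o(t)})\big].\tag{3.9}$$
The bracket depends only on $b$ and $t$.

Let $\mathbb K_T$ be the set of pairs in $\mathbb K$ with at least one covered time. Take a PRM of *main points* on $\mathbb K_T\times(1/M,M]$ with mean measure $(1-2\epsilon)\,n\,\nu\otimes F_R$.

The map $(a,d,r)\mapsto(a^r,d^r,r)$ is injective outside a null set, moves times by at most $\delta$, and has Jacobian tending uniformly to $1$. The image of the main points therefore has mean measure at most $(1-\epsilon)\mu$ for large $T$. We may thus construct $N$ as the union of the helpers, this image, and a remainder. The helper marks, the main points and the remainder are conditionally independent.

Let $N_b$ consist of the pairs $(a,d)$ of the main points in class $b$. Define
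$$V_T=n^{-1/2}\sum_br_b\tilde N_b(s^T),\qquad m=(1-2\epsilon)\int_{(1/M,M]}r^2F_R(dr).$$

*Step 3: removing the pairing from the data.* Define $Y'$ from $Y$ by deleting the term $(r-r_b)e_{o(t)}$ in (3.9) at every covered past endpoint of a main point. Then $Y-Y'=\sum_iy(i)e_{i\delta}$, where $y$ is a sum over main points. Each summand is $r-r_b$ times a vector of bounded $\|\cdot\|_*$-norm.

Given $(N_b)$, the coefficients $r-r_b$ are independent, centered, and bounded by $Mn^{-3/4}$. There are $O(n)$ main points on average, so
$$E\|y\|_*^2\le Cn\cdot n^{-3/2}.$$
Also, $y$ is independent of the helper marks. By (3.8), uniformly over measurable sets $B$,
$$P(Y\in B\mid(N_b))-P(Y'\in B\mid(N_b))\to0\quad\text{in }L^2.\tag{3.10}$$

Now consider the contribution of the main points to $Y'$. A future endpoint contributes nothing. A covered past endpoint contributes a function of its time and class. An exposed endpoint $t$ contributes $\pm re_t$.

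Each main point has at most one exposed endpoint. Given $(N_b)$, the rates at exposed endpoints are therefore independent, with laws determined by their classes. It follows that $P(Y'\in B\mid(N_b))$ depends only on the *unpaired* sets of past arrival times and past departure times in each class.

*Step 4: conclusion.* Apply Lemma 5.4 conditionally on the helper graph, $\Gamma_T$ and the anchors. Convergence of $1_{\Gamma_T}$ in probability is sufficient, because weak convergence of indicators is metrizable and the conditional exponential moments of $V_T$ are uniformly bounded. With (3.10) and Cauchy–Schwarz, we obtain for every real $z$
$$\sup_B\Big|E1_{\{Y\in B\}}e^{zV_T}-e^{z^2m\|s\|^2/2}P(Y\in B)\Big|\to0.$$
Here and below, norms and inner products are in $L^2(\hat\nu_\gamma)$. For $S_T=V_T/\sqrt{m_2}$, the covariance formula for Poisson integrals gives
$$ES_T^2\to\frac m{m_2}\|s\|^2,\qquad EW_T(f)S_T\to\frac m{m_2}\langle f,s\rangle.$$
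Thus $S_T$ is hidden.

By Lemma 5.3(i), the projection of $f$ on the closure of $\mathcal S_\gamma$ has squared norm $v_{1-(1-\gamma)^2}(f)$. Choose $\gamma$ close to $1-q(c)$, then $s$ close to this projection, and finally $\epsilon$ small and $M$ large. By Lemma 5.3(ii), both limits are then close to $v_\theta(f)$. ∎

## 4. A single tail index, and the remaining cases

Suppose that all streams with $w_j>0$ have the same tail index $\alpha$. Then $X$ is fBm with
$$\operatorname{Var}X(1)=\sigma^2=\frac2{(\alpha-1)(2-\alpha)(3-\alpha)},$$
and (2.1) can be solved explicitly.

**Proposition 4.1.** *In this case, put $z=(\alpha-1)/2+iy$ and*
$$\omega(y)=\alpha\int_1^\infty|t^z-1|^2(t-1)^{-\alpha-1}dt.$$
*Then*
$$v_\theta=\sigma^2-\frac1{2\pi\Gamma(\alpha)^2}\int_{-\infty}^\infty\frac{|\Gamma(z)\Gamma(1+z)|^2}{|1-z|^2\,(1+\theta\,\omega(y))}\,dy.$$
*At the endpoints,*
$$\frac{v_0}{\sigma^2}=1-\frac1{\alpha-1}\Big(\frac{\Gamma(\alpha)\Gamma(\alpha+1)}{\Gamma(2\alpha-1)}-1\Big),\qquad\frac{v_1}{\sigma^2}=\frac{\Gamma(\alpha/2)}{\Gamma(2-\alpha/2)\Gamma(\alpha-1)}.$$

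*Proof.* For $s>0$, put $\psi(s)=-\Psi(-s)$ and $b(s)=\int_0^1(s+x)^{-\alpha}dx$. The integral in (2.1) equals
$$\sigma^2-2\int\psi b\,ds+\int\psi^2s^{-\alpha}ds+\theta\alpha\int_1^\infty(t-1)^{-\alpha-1}\int(\psi(ts)-\psi(s))^2s^{-\alpha}ds\,dt.$$
Let $\hat\psi(y)=\int\psi(s)s^{-z-1}ds$. By Plancherel's theorem in the variable $\log s$, this is
$$\sigma^2+\frac1{2\pi}\int\Big[(1+\theta\omega)|\hat\psi|^2-2\operatorname{Re}(\hat\psi\,\check b)\Big]dy,$$
where a beta integral gives
$$\check b(y)=\int_0^\infty s^zb(s)\,ds=\frac{\Gamma(1+z)\Gamma(\bar z)}{\Gamma(\alpha)(1-\bar z)}.$$
Since $\omega(y)\le C(1+y^2)$, the transforms of $C_c^\infty(0,\infty)$ are dense in the relevant weighted space. Pointwise minimization gives the formula for $v_\theta$.

For $\theta=0$, direct minimization and the substitution $x=s/(1+s)$ give
$$\sigma^2-v_0=\int b^2s^\alpha ds=\frac1{(\alpha-1)^2}\int_0^1x^{2-\alpha}(1-x^{\alpha-1})^2(1-x)^{\alpha-4}dx.$$
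If the last exponent is replaced by $\zeta-1$ with $\zeta>0$, the integral is $B(3-\alpha,\zeta)-2B(2,\zeta)+B(\alpha+1,\zeta)$. The integral is analytic for $\operatorname{Re}\zeta>-2$, and evaluation at $\zeta=\alpha-3$ gives $v_0$. The value of $v_1$ is the prediction error of fBm with $H=(3-\alpha)/2$, due to Gripenberg and Norros (1996). ∎

Our results do not cover moderate or slow growth of the aggregate, rates with infinite variance, or rate laws with atoms. They also treat the counts as exact real numbers, as the fluid model does. The forecast in Section 3.1 uses exact equalities, so we make no claim that the threshold persists under rounding or measurement noise.

## 5. Technical proofs

Let $\mathcal D$ be the class of measurable $f$ on $\mathbb E$ such that $|f(a,d)|\le C\,|[a,d]\cap[-K,K]|$ for some $C,K$. It contains every $L_t$, every $\nabla\Psi$ with $\Psi\in\mathcal L$, and all bounded functions with compact support in $\mathbb E$.

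**Lemma 5.1.**

*(i) For $f,g\in\mathcal D$, $EW_T(f)W_T(g)\to\int fg\,d\nu$.*

*(ii) For $\Psi\in\mathcal L$, $W_T(\nabla\Psi)$ is within $o(1)$ in $L^2$ of a linear combination of the centered counts.*

*(iii) For some $\eta>0$ and all large $T$, $E(X_T(t)-X_T(s))^2\le C|t-s|^{1+\eta}$ for $s,t\in[0,1]$.*

*Proof.* By Karamata's theorem, applied to each stream, the upper limits of $\int_0^xu^2k_T\,du$ and $\int_{1/x}^\infty uk_T\,du$ tend to zero with $x$. Together with local uniform convergence, this gives
$$\int_0^\infty(u\wedge u^2)\,|k_T-k|\,du\to0.\tag{5.1}$$
Part (i) follows, since $\int|fg|(a,a+u)\,da\le C(u\wedge u^2)$.

For (ii), let $\Psi^\delta$ interpolate $\Psi$ linearly on $\delta\mathbb Z$. Then $W_T(\nabla\Psi^\delta)$ is a finite linear combination of centered counts. The functions $\nabla(\Psi-\Psi^\delta)$ tend to zero pointwise and are dominated by one member of $\mathcal D$. Apply (5.1) and dominated convergence.

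For (iii), choose $0<\eta<2-\max_j\alpha_j$. For $t\le1$, Karamata's theorem gives
$$EX_T(t)^2\le t\int u(u\wedge t)k_T\,du\le t^{1+\eta}\int_0^1u^{2-\eta}k_T\,du+t^2\int_1^\infty uk_T\,du\le Ct^{1+\eta}.$$
The increments are stationary. ∎

We next describe the local structure of the session graph. The *run* of a window consists of that window and the maximal strings of consecutive nonempty windows on its two sides. Here nonempty means containing an arrival or a departure.

Explore from a root window as follows. Its children are the sessions with an endpoint in its run. The children of such a session are the new sessions with an endpoint in the run of its other endpoint, and so on. The ends of the windows in these runs form the union of the components of the root's two ends.

**Lemma 5.2.** *Suppose that independent Poisson numbers of sessions join the pairs of windows $i\le i'$, with means that depend only on $i'-i$ and tend uniformly to zero. Suppose that the mean number of endpoints per window tends to $2c'<\infty$. Explore from two roots whose distance tends to infinity.*

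*Up to any fixed generation, the two explorations converge in law to independent Galton–Watson processes with generating function $G_{c'}$. The runs encountered have tight lengths and are disjoint with probability tending to one.*

*When $c<\infty$, this applies to $N$ with $c'=c$, and the durations encountered are tight in the original time units.*

*Proof.* Examine the windows one at a time, revealing the sessions with an endpoint there that have not yet been seen. After a bounded number of steps, the newly revealed sessions are conditionally Poisson with mean $2c'+o(1)$.

Since the pair means vanish uniformly, the probability is $o(1)$ that the other endpoint of a new session falls within a bounded number of windows of a root or of another revealed endpoint. Thus, for any bounded number of steps, the exploration can be coupled with probability tending to one with an exploration that uses fresh Poisson$(2c')$ counts throughout.

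In the latter, the central window of a run has generating function $e^{-2c'(1-s)}$. Each side has generating function
$$\sum_{l\ge0}\big(e^{-2c'(1-s)}-e^{-2c'}\big)^le^{-2c'}=\big(1+e^{2c'}-e^{2c's}\big)^{-1}.$$
Their product is $G_{c'}$. A fixed number of generations requires an almost surely finite number of steps, which proves the convergence.

For $N$, each pair mean is at most $\lambda\Delta\sup_u(F_D(u+\Delta)-F_D(u-\Delta))$, which tends to zero. An examined window reveals on average at most $2\lambda\Delta\bar F_D(u)$ sessions longer than $u$. This is uniformly small for large $u$, because $F_D$ is a mixture of $p$ fixed laws. ∎

**Lemma 5.3.**

*(i) In $L^2(\hat\nu_\gamma)$, the orthogonal complement of $\mathcal S_\gamma$ is the closure of $\{\nabla\Psi:\Psi\in\mathcal L\}$.*

*(ii) For $f\in L^2(\nu)$, $v_\theta(f)$ is continuous in $\theta\in[0,1]$. The function $v_\theta=v_\theta(L_1)$ is strictly increasing.*

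*Proof.* (i) Each $\nabla\Psi$ is orthogonal to $\mathcal S_\gamma$, by the definition of the directions. Conversely, let $f\perp\mathcal S_\gamma$. The future directions show that $f=0$ on $\{a>0\}$.

If $\gamma=0$, they also show that $f=\psi(a)$ on $\{a<0<d\}$. Approximate $\psi$ by functions in $C_c^\infty(-\infty,0)$ to conclude.

Let $\gamma>0$, and write $f_{11},f_{01},f_{10}$ for the restrictions of $f$ to the three allowed pairs of types. Then $f_{11}\in L^2(\nu)$. Exchange directions supported on type $1$ give $\partial_a\partial_df_{11}=0$ in the sense of distributions. Since $\mathbb E$ is convex, $f_{11}=h(d)-g(a)$ for distributions $g,h$ on $\mathbb R$.

Average $f_{11}(a+y,d+y)$ against a smooth probability density supported on small positive $y$. These averages converge to $f_{11}$ in $L^2(\nu)$, vanish on $\{a>0\}$, and have the same form with smooth $g,h$. Since $k$ is not integrable at zero, square integrability forces $g=h$. Each average is therefore $\nabla\Psi$ for a smooth $\Psi$ vanishing on $[0,\infty)$.

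Truncating the values of $\Psi$ and using dominated convergence, we may assume that $\Psi$ is bounded and locally Lipschitz. Let $\chi_R(t)=(1-|t|/R)_+$. Then $\chi_R\Psi\in\mathcal L$, and
$$\nabla(\chi_R\Psi)=\chi_R(d)\nabla\Psi+\Psi(a)\nabla\chi_R\to\nabla\Psi\quad\text{in }L^2(\nu),$$
because $\int(\nabla\chi_R)^2d\nu\le C\sum_jR^{1-\alpha_j}\to0$ as $R\to\infty$.

Hence $f_{11}$, viewed as a function that ignores types, belongs to the stated closure. Subtracting it, we may assume $f_{11}=0$.

On each box, orthogonality to the exchange directions makes $f$ a sum of a function of the typed arrival and a function of the typed departure. Since $f_{11}=0$, it follows that $f_{01}$ does not depend on $d$, and that $f_{10}$ does not depend on $a$. Both must vanish, again because $k$ is not integrable at zero.

(ii) As an infimum of nondecreasing affine functions of $\theta$, $v_\theta(f)$ is nondecreasing and upper semicontinuous. It is therefore right continuous. Left continuity follows from $v_{\theta'}(f)\ge(\theta'/\theta)v_\theta(f)$ for $\theta'<\theta$.

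Suppose that $v_{\theta'}=v_\theta$ with $\theta'<\theta$. Let $P$ be the minimizer for $\theta$ in the $L^2(\nu)$ closure of $\{\nabla\Psi\}$. The equality forces $P=0$ on $\{d<0\}$. Also $P=0$ on $\{a>0\}$, and $P=h(d)-g(a)$ as above. Thus $P$ is constant on $\{a<0<d\}$. This set has infinite $\nu$-measure, so $P=0$.

But $\int L_1\nabla\Psi\,d\nu>0$ for every nonzero $\Psi\le0$ in $\mathcal L$. Hence $0$ is not the minimizer, a contradiction. ∎

The next lemma shows that the directions in $\mathcal S_\gamma$ cannot be seen from unpaired endpoints.

**Lemma 5.4.** *Let $s\in\mathcal S_\gamma$ have its boxes over $\mathbb K$. Let $\Gamma_T\supset(0,\infty)$ be deterministic sets with $1_{\Gamma_T}\to\gamma$ weakly on $[-K,0]$, and define $\mathbb K_T$ as in Section 3.2.*

*Let $N_b=\mathrm{PRM}(n\pi_b\nu)$ on $\mathbb K_T$ be independent, where $b$ takes $o(n)$ values. Suppose that $\sum\pi_b\le1$, $0\le r_b\le M$ and $\sum\pi_br_b^2\to m$. Put $V_T=n^{-1/2}\sum_br_b\tilde N_b(s^T)$. Then, for real $z$,*
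$$E\Phi e^{zV_T}-e^{z^2m\|s\|^2/2}E\Phi\to0,$$
*uniformly over $[0,1]$-valued functions $\Phi$ of the unpaired past arrival times and past departure times of each $N_b$.*

*Proof.* Weak convergence of $1_{\Gamma_T}$ gives $\int(s^T)^2d\nu\to\|s\|^2$. For a box $U\times V$, let $U^T,V^T$ be the corresponding sets of times. Their lengths have positive limits, and $U^T\times V^T\subset\mathbb K_T$.

In each exchange direction, subtract from $u^T$ and $v^T$ their averages on these sets. The averages tend to zero, so the resulting change in $e^{zV_T}$ vanishes in $L^1$. We may thus assume that $ks^T$ is a fixed finite sum of uniformly bounded products $u\otimes v$ whose required integrals vanish exactly.

For $0\le t\le1$, let $P_t$ give the independent processes $N_b$ the intensities $n\pi_b\kappa_b$, where
$$\kappa_b=k\,(1+tzr_bn^{-1/2}s^T).$$
For large $T$, these functions are uniformly bounded above and below on $\mathbb K_T$. Differentiating the Poisson likelihood gives
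$$\frac d{dt}E_t\Phi=zn^{-1/2}\sum_{u\otimes v}E_t\Big[\Phi\sum_br_b\tilde N_b\Big(\frac{u\otimes v}{\kappa_b}\Big)\Big],\tag{5.2}$$
with compensation under $P_t$.

Future directions contribute zero. If $I\subset(0,\infty)$, this follows from independence. Otherwise $\int v=0$. Given its arrival time and the event $d>0$, a point has departure density proportional to $\kappa_b(a,\cdot)$, so its term has conditional mean zero.

For an exchange direction, fix $b$. Write $[u,v]=N_b(u\otimes v/\kappa_b)$ and $n_b=n\pi_b$. Let $g,h$ be the uniform probability densities on $U^T,V^T$. Let $\mathcal U_b$ be the $\sigma$-field of the unpaired past endpoints of $N_b$. We claim that
$$E_t\big([u,v][g,h]-[u,h][g,v]\ \big|\ \mathcal U_b\big)=0.\tag{5.3}$$
The diagonal terms of the two products cancel. For bounded $\mathcal U_b$-measurable $\Phi'$, the Mecke formula expresses the expectation of $\Phi'$ times the remaining terms as
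$$n_b^2\int E_t\Phi'\big(N_b\cup\{(a,d),(a',d')\}\big)\,u(a)g(a')\big(v(d)h(d')-h(d)v(d')\big)\,da\,da'\,dd\,dd'.$$
The expectation in the integrand is symmetric in $d,d'$, and the last factor is antisymmetric. This proves (5.3).

The variable $[g,h]$ has mean $n_b$, and the other three brackets have mean zero. By (5.3),
$$n_bE_t([u,v]\mid\mathcal U_b)=E_t\big([u,h][g,v]-[u,v]([g,h]-n_b)\mid\mathcal U_b\big).$$
If $n_b\ge1$, each centered bracket has $L^4$ norm at most $C\sqrt{n_b}$. Hence $\|E_t([u,v]\mid\mathcal U_b)\|_2\le C$. The same bound is immediate when $n_b<1$.

These conditional expectations are centered and independent over $b$. There are $o(n)$ of them, so (5.2) is $o(1)$, uniformly in $t$ and $\Phi$. Therefore $E_1\Phi-E_0\Phi\to0$.

Finally, Taylor expansion of the logarithm gives
$$\log\frac{dP_1}{dP_0}=zV_T-\tfrac12z^2m\|s\|^2+o_{P_0}(1).$$
Both $dP_1/dP_0$ and $e^{zV_T}$ are bounded in $L^2(P_0)$, by the Poisson exponential formula. Hence $dP_1/dP_0-e^{zV_T-z^2m\|s\|^2/2}\to0$ in $L^1(P_0)$, and the lemma follows. ∎

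The last lemma supplies the covered times. It shows that almost the whole surviving fraction $1-q(c)$ can be connected, at bounded resistance, across an interval of length comparable to the horizon.

**Lemma 5.5.** *Let $c_*<c<\infty$, $0<\gamma<1-q(c)$ and $K\ge1$. For every sufficiently small $\epsilon$ there are a constant $C$, a vertex $i_*\ge0$ and sets $\Gamma_T\supset(0,\infty)$ with the following properties.*

*The vertex and the sets depend only on the helper graph and on independent randomization. The indicators $1_{\Gamma_T}$ converge weakly to $\gamma$ on $[-K,0]$, in probability. The past part of $\Gamma_T$ is a union of windows, each having an end $i$ with $\|\mathbf 1_i-\mathbf 1_{i_*}\|_*\le C$.*

*Proof.* Lengths in this proof are in the original time units. By Potter's bounds there are $u_0,\chi>0$, independent of $T$, such that $\Theta(u):=\epsilon\lambda u^2f_D(u)$ satisfies
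$$\Theta(u)\ge\tfrac12(u'/u)^\chi\,\Theta(u'),\qquad u_0\le u\le u'.\tag{5.4}$$

Fix a large integer $g>u_0+1$, and put $D=\lfloor g^2/\Delta\rfloor$ and $L=g^5$. Starting at $\lfloor-K/\delta\rfloor$, divide the vertices into nested blocks. A block of level $h$ has $2^hD$ vertices and length $\ell_h=2^hD\Delta$. The *core* of a level $0$ block is what remains after its last $\lceil g/\Delta\rceil$ vertices are removed.

Take two vertices in different cores of a level $h$ block. By (5.4), the mean number of links whose middle edge in (3.2) joins them is at least
$$\tfrac14(2^hD)^{-2}\Theta(\ell_h).\tag{5.5}$$

*Step 1: many vertices lie in large components.* By (A1) and Fatou's lemma, the lower limit of the mean number of short helper endpoints per window is at least
$$2c(1-\epsilon)^2\min_jF_D^{(j)}(1/\epsilon).$$
For small $\epsilon$ we can therefore thin the short helpers so that this mean tends to $2c'$, where $1-q(c')>\gamma$. Fix $\gamma'$ strictly between these two numbers.

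In each core, use only the short helpers inside it. Call a vertex *large* if its component has more than $L$ vertices.

The limiting offspring law has finite variance, so the branching process grows exponentially on survival (Athreya and Ney 1972, Chapter I). For large $g$, its $g$th generation thus exceeds $2L$ with probability greater than $\gamma'$, by a margin that does not vanish as $g$ grows.

With probability tending to one, the first $g$ generations of an exploration stay within distance $g/\epsilon+1$ of the root. This is a negligible part of a core when $g$ is large. Lemma 5.2 for two roots and Chebyshev's inequality now give the following. For large fixed $g$, with probability tending to one, at least $\gamma'D$ windows of a given core have a large end.

*Step 2: bounded resistance in a level $1$ block.* Condition on the short helpers in its two cores.

A tree with at least $L$ edges can be split into edge-disjoint subtrees with between $L$ and $3L$ edges. To do so, root the tree. While more than $3L$ edges remain, take a lowest vertex with at least $L$ edges below it, and remove branches there with between $L$ and $2L$ edges in total.

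Apply this to a spanning tree of each large component. Assign each vertex to the subtree containing its parent edge, and assign the root to the last subtree. This partitions the large vertices into at most $2D/L$ *cells*. Each cell has at most $4L$ vertices and lies in its own subtree.

By (5.5), the links between the two cores can be thinned to a Poisson number $Q$ of independent uniform pairs, with any mean up to $\Theta(\ell_1)/64$. We have $\Theta(\ell_1)/D=2\epsilon\lambda\Delta\,\ell_1f_D(\ell_1)$, $\ell_1\to2g^2$, and $u^3f_D^{(j)}(u)\to\infty$ as $u\to\infty$. For large $g$ we may therefore take $EQ=g^{-4}D$.

Add one independent uniform test pair $(i,i')$. Call a pair *admissible* if both its vertices are large and each of their cells meets at most $H=16g^2$ of the $Q+1$ pairs. By Markov's inequality, the probability that the test pair has two large vertices but is inadmissible is at most $1/g$.

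We use an elementary fact. *Among finitely many vectors in a space of dimension $d_0$, all but at most $2d_0$ are linear combinations of the others with coefficient vector of norm at most $1$.* Indeed, let $\Pi$ be the orthogonal projection on the space of linear relations among the vectors. The trace of $I-\Pi$ is at most $d_0$, so $\Pi_{ll}\ge1/2$ for all but at most $2d_0$ indices $l$. For such $l$, the $l$th column of $\Pi$ gives a representation with squared coefficient norm $1/\Pi_{ll}-1\le1$.

Apply this fact to the incidence vectors of the admissible pairs, after contracting each cell to a point. By exchangeability, the probability that the test pair is an admissible exception is at most
$$\frac{4D}L\,E\frac1{Q+1}\le\frac{4D}{L\,EQ}=\frac4g.$$

If the test pair is admissible and not exceptional, we obtain a flow of norm at most $1$ on the links. Its divergence differs from $\mathbf 1_{i'}-\mathbf 1_i$ by a function with sum zero on each cell. Route this discrepancy through the subtrees. By Cauchy–Schwarz, the squared total variations of the discrepancy on the cells sum to at most $4H$. Hence
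$$\|\mathbf 1_i-\mathbf 1_{i'}\|_*^2\le1+12LH=:C_0^2.$$
Call a pair of large vertices *good* when this bound holds. We have shown that a uniform pair consists of two large vertices and is not good with probability at most $5/g$.

When the conclusion of Step 1 holds in both cores, a proportion at least $\gamma/2$ of each core is large. Choose a uniform pair $(i_0,i_0')$ of large vertices. If it is good, define the *cluster* of the block to consist of the large vertices that form a good pair with $i_0$ or with $i_0'$. In every other case let the cluster be empty.

The cluster has diameter at most $3C_0$. On the event from Step 1, the expected proportion of large vertices that it omits is at most $40/(g\gamma^2)$.

Fix $g$ large. For large $T$, the expected proportion $\gamma_T$ of windows in the block with an end in its cluster then exceeds $\gamma$. The clusters of distinct level $1$ blocks are independent and identically distributed, since we build each from helpers within its own block.

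*Step 3: merging clusters.* Let $h_*$ be the first level with $\ell_{h_*}\ge3KT$, and put $\tau_h=\Theta(\ell_{h+1})^{-1/5}$. Since $\Theta(Tu)=\epsilon nu^2k_T(u)$, (5.4) gives
$$\sum_{1\le h<h_*}\tau_h\le Cn^{-1/5}\to0.\tag{5.6}$$

For a nonempty vertex set $A$, let $\mathbf u_A$ be its uniform distribution. We construct one cluster $A$ in each level $h$ block, satisfying
$$\|\mathbf 1_i-\mathbf u_A\|_*\le R_h\quad(i\in A),$$
where $R_1=3C_0$ and $R_{h+1}=R_h+\tau_h(1+2R_h)$. At each stage the norm is computed from the helpers examined so far. It can only decrease at later stages.

Consider the clusters $A,A'$ of two sibling blocks of level $h$. If one of them has fewer than $\tau_h2^hD$ vertices, keep only the other. Otherwise use the links between them, which have not yet been examined. By (5.5), these can be thinned to a Poisson number $Q$ of independent uniform pairs $(i_l,i_l')\in A\times A'$, with $EQ\ge\tau_h^{-3}/16$. For $Q\ge1$,
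$$\mathbf u_{A'}-\mathbf u_A=\frac1Q\sum_l(\mathbf 1_{i_l'}-\mathbf 1_{i_l})+\frac1Q\sum_l(\mathbf 1_{i_l}-\mathbf u_A)-\frac1Q\sum_l(\mathbf 1_{i_l'}-\mathbf u_{A'}).$$
The first term has norm at most $Q^{-1/2}$, using the new links. In the Hilbert norm of the previous stage, each of the other two is an average of independent centered vectors of norm at most $R_h$. Given $Q$, the root mean square of $\|\mathbf u_{A'}-\mathbf u_A\|_*$ is thus at most $(1+2R_h)Q^{-1/2}$. Including the case $Q=0$, Markov's inequality gives
$$P\big(\|\mathbf u_{A'}-\mathbf u_A\|_*>\tau_h(1+2R_h)\big)\le\frac2{\tau_h^2}E\frac1{Q+1}\le32\tau_h.$$

If this event occurs, keep $A$. Otherwise take $A\cup A'$. The uniform distribution on the union is a convex combination of $\mathbf u_A$ and $\mathbf u_{A'}$, so the bound $R_{h+1}$ holds.

The expected proportion of the block lost at this level is at most $33\tau_h$. Also, $1+2R_{h+1}=(1+2R_h)(1+2\tau_h)$. By (5.6), the final cluster has bounded diameter, and the total expected proportion lost in merging tends to zero.

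*Step 4: the covered set.* Retain each window of a level $1$ block that has an end in the final cluster independently with probability $\gamma/\gamma_T$. The number of level $1$ blocks in any fixed rescaled interval tends to infinity. By the law of large numbers for those blocks and by Step 3, the indicator of the retained windows converges weakly to $\gamma$ on the rescaled interval $[-K,K]$, in probability.

In particular, with probability tending to one the final cluster contains a vertex $i_*\ge0$. On that event, let $\Gamma_T$ be the union of the retained windows and $(0,\infty)$. Otherwise put $\Gamma_T=(0,\infty)$ and $i_*=0$. ∎
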